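# Prior-independent Dynamic Auctions for Patient Value-maximizing Buyers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a seller with production costs who sells repeatedly to value-maximizing buyers with return on investment (ROI) constraints, and who knows nothing about their value distributions. The existing guarantee for this problem needs a single buyer who discounts the future. Our main result is a mechanism for any number of perfectly patient buyers that earns half of the first-best profit in every equilibrium, up to an additive term sublinear in the time horizon $T$. No mechanism guarantees more than half. For a single buyer, we determine the optimal fraction at every level of patience: it is $1-H/T$ up to lower-order terms, where $H$ is the stage by which half of the buyer's discounted weight has elapsed. For any number of impatient buyers, we obtain regret logarithmic in $T$.

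## 1 Introduction

Many advertisers delegate bidding to software that maximizes the value it acquires, subject to a target ratio between value and spend. Such buyers do not mind paying as long as the target is met. A seller who knows their value distributions and targets can therefore earn the *first-best* profit, which is what she would earn if all values were public [Balseiro et al., 2021].

Deng and Zhang [2021] asked whether the seller can do as well when she must learn the distribution from the buyer and pays a cost for each unit produced. They obtained regret $\tilde O(T^{2/3})$ against one buyer with a fixed discount factor $\lambda<1$, and left multiple buyers as an open problem. Discounting is essential to their approach: the buyer reveals her values because the consequences come too late to matter. A bidding algorithm that optimizes a whole campaign has little reason to behave this way.

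A patient buyer can pretend that her values barely exceed the cost. A seller who believes her offers a price close to the cost. The buyer then spends her surplus from valuable items on items worth less than they cost to produce, and almost all of the profit disappears. Can the seller secure any constant fraction of the first-best against patient buyers, and if so, which fraction?

### 1.1 Our results

We answer this question exactly.

- **Patient buyers.** For $n$ buyers with $\lambda=1$, we give a prior-independent mechanism that earns $\frac12\mathrm{OPT}-\tilde O((nT)^{3/4})$ in every equilibrium, where $\mathrm{OPT}$ is the first-best profit (Theorem 1). The fraction $\frac12$ is optimal even for one buyer (Theorem 2).
- **Every level of patience.** For one buyer, the optimal fraction is $1-H/T$, where $H$ is the median of the discount weights (Theorems 2 and 3). When $\lambda=e^{-\kappa/T}$, it converges to
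$$\frac1\kappa\ln\frac{1+e^{\kappa}}2,$$
which rises from $\frac12$ to $1$ as $\kappa$ goes from $0$ to $\infty$.
- **Many impatient buyers.** For $\lambda<1$, we obtain regret $O(\log(nT)/(1-\lambda))$ (Theorem 4). This answers the multiple-buyer question when buyers can send richer messages than a single bid.

The main mechanism controls quantities. It measures how much each buyer can afford at various prices, finds the quantities that would clear the market, and sells at most half of each. Priority tickets ensure that every buyer can spend her half on valuable items, whatever the others do. A single factor of two then covers both the private information and the competition for items.

### 1.2 Related work

The closest work is that of Deng and Zhang [2021]. We use their per-stage ROI model and their observation that allocating a power of the bid, at a unit price equal to the bid, is truthful for a value maximizer.

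Without production costs, truthful auctions achieve half of the optimal welfare in autobidding equilibria [Aggarwal et al., 2019]. This guarantee does not survive costs. Deng et al. [2023] show that the VCG auction can then lose all welfare, and they recover constant fractions using cost multipliers chosen for the instance. Our seller has no such knowledge, and her objective is profit. Lu et al. [2023] give prior-free approximations to first-best revenue without costs. Golrezaei et al. [2021] and Jiang and Skoulakis [2026] learn posted prices from the responses of constrained buyers, whereas our buyers optimize against the whole mechanism. For utility maximizers, patience rules out sublinear regret [Amin et al., 2013]; see Zuo [2026] for recent bounds in terms of the discounted horizon.

Several of our tools are known. Quotas that link decisions are due to Jackson and Sonnenschein [2007]. Gorokh et al. [2021] use artificial currency to guarantee each agent half of an ideal utility against arbitrary opponents. Their shares are given in advance, whereas ours must be elicited and chosen for profit. We bound the benchmark as in prophet inequalities [Samuel-Cahn, 1984]. Withheld allocation replaces money in Cole et al. [2013], and fees depending on the other bids appear in Crémer and McLean [1988] and Yao [2015].

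## 2 Preliminaries

**Dynamic mechanisms.** There are $n$ buyers and $T\ge2$ stages. In each stage the seller can produce up to one unit of a divisible item at unit cost $c\in[0,1]$. She commits to a mechanism in advance. In stage $t$, the buyers observe their values and simultaneously send private messages. Buyer $i$ then receives a fraction $x_{i,t}\ge 0$ and pays $p_{i,t}\ge0$, where $\sum_i x_{i,t}\le1$. Messages may also be exchanged between stages. A buyer sees only her own values, her own outcomes, and what the mechanism tells her.

**Buyers' incentives and behavior.** Values $v_{i,t}\sim\mathcal D_i$ lie in $[0,1]$ and are independent across buyers and stages. Buyer $i$ knows $\mathcal D_i$ and the seller does not. Each buyer has an ROI target $\tau_i\ge1$. Dividing her values by $\tau_i$ does not change her preferences, so we normalize $\tau_i=1$. In particular, targets may be private. We keep targets and the cost constant over time, whereas Deng and Zhang let them vary publicly.

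For a public $\lambda\in(0,1]$, buyer $i$ maximizes

$$\mathbb E\Big[\sum_{t=1}^T\lambda^{t-1}x_{i,t}v_{i,t}\Big]\quad\text{subject to}\quad \mathbb E[x_{i,t}v_{i,t}-p_{i,t}\mid\mathcal H_{i,t}]\ge0\ \text{ almost surely, for all }t,$$

where $\mathcal H_{i,t}$ is everything she has seen before $v_{i,t}$ is drawn. Strategies may be randomized. A strategy is *feasible* if it satisfies these constraints given the others' strategies. An *equilibrium* is a profile of feasible strategies from which no buyer has a profitable feasible deviation. For one buyer, it is simply an optimal strategy.

**First-best profit and seller's goal.** Profit means expected payments minus expected production cost. Payments cannot exceed values in expectation, so profit is at most

$$\mathrm{OPT}=T\cdot\mathbb E\big[(\max_i v_{i,1}-c)^+\big].$$

Deng and Zhang call this the first-best revenue. The seller wants one mechanism that approximates it for all distributions.

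**Value and demand curves.** Write $v_{i,t}=v_i(u_{i,t})$, where $v_i(\cdot)$ is nonincreasing and $u_{i,t}$ is uniform on $[0,1]$. By randomizing at atoms, the buyer may be assumed to observe $u_{i,t}$. Define

$$V_i(y)=\int_0^y v_i(u)\,du,\qquad S_i(r)=\mathbb E[(v_{i,1}-r)^+],\qquad d_i(r)=\max\{y\in[0,1]:V_i(y)\ge ry\}.$$

Thus $V_i(y)$ is the most value she can obtain by buying with probability $y$. It is concave, nondecreasing and $1$-Lipschitz. Her *demand* $d_i(r)$ is the largest purchase probability she can afford at unit price $r$. It is nonincreasing, vanishes for $r>1$, and is at least $\Pr[v_{i,1}\ge r]$. Moreover, $V_i(y)\ge ry$ exactly when $y\le d_i(r)$.

## 3 The Mechanism

In this section and the next, $\lambda=1$. The mechanism is given in Figure 1.

---

1. Let $K=\lceil(nT)^{1/4}\rceil$, $\varepsilon=1/K$, $m=\lceil K^2\ln(nT)\rceil$ and $R=\{c,c+\varepsilon,c+2\varepsilon,\dots\}\cap[0,1]$. Let $T_1=m|R|$ and $N=T-T_1$.

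2. For each $r\in R$, spend $m$ stages offering each buyer a fraction $1/n$ at unit price $r$. Disclose nothing. Let $\hat d_i(r)$ be the proportion of these offers that buyer $i$ accepts, and let $e_i(r)=(\hat d_i(r)-\varepsilon)^+$.

3. Start with quotas $y_1=\dots=y_n=0$. For $r\in R$ in decreasing order, and for $i=1,\dots,n$, set
$$y_i\leftarrow\max\Big\{y_i,\ \min\Big\{e_i(r),\,1-\sum_{j\ne i}y_j\Big\}\Big\}.$$
Tell buyer $i$ her final quota. For each class $\ell=1,\dots,K$, give her
$$w_{i,\ell}=\Big\lfloor\frac{Ny_i}{K}\Big(1-\frac\ell K\Big)\Big\rfloor\ \text{ tickets.}$$

4. In each remaining stage, each buyer may present one ticket together with a bid $b\in[0,1]$. The smallest class wins, with ties broken by index. Only the winning ticket is used up. The winner receives $b^\varepsilon$ and pays $b^{1+\varepsilon}$. Each buyer is told only whether she won.

**Figure 1:** A prior-independent mechanism for patient buyers.

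---

If $(K+1)m\ge T$, selling nothing already meets our guarantee, so we assume otherwise. Then $K^3=O(T)$.

Step 2 is the exploration phase. A buyer cannot overstate her demand, because her ROI constraint binds in each stage. Understating it can only reduce her quota, so we do not need impatience to make the exploration useful.

Step 4 is the exploitation phase. Tickets decide who wins, and bids decide the payment. Buyer $i$ holds at most $Ny_i/2$ tickets, which limits the seller's cost. The classes let her claim priority when her value is high.

## 4 Analysis of the Mechanism

We do not solve for the equilibria. Instead, we show that each buyer can secure a certain value against any behavior of the others in the exploitation phase, and that in equilibrium she pays all the value she receives in that phase. Missing proofs are in the appendix.

### 4.1 The Exploration Phase

Say that buyer $i$ *reveals her demand* if she accepts price $r$ exactly when $u_{i,t}\le d_i(r)$. This is always feasible. Inequalities between demand curves below hold at all $r\in R$.

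**Lemma 1.** *Under any feasible profile, with probability at least $1-1/(nT)$, we have $e_j\le d_j$ for all $j$. If buyer $i$ switches to revealing her demand, then with probability at least $1-2/(nT)$ these inequalities hold and $e_i\ge d_i-2\varepsilon$.*

Let $y^*$ be the quotas that step 3 would compute from the true demands $d$. They approximately clear the market, and no buyer can be deprived of hers.

**Lemma 2.** *(a) There is a price $r^*\ge c$ such that $d_i(r^*+\varepsilon)\le y_i^*\le d_i(r^*)$ for all $i$, and $(r^*-c)\sum_i y_i^*=r^*-c$.*

*(b) If $e_j\le d_j$ for all $j$, then $\sum_jy_j\le\sum_jy_j^*$. If also $e_i\ge d_i-2\varepsilon$, then $y_i\ge y_i^*-2\varepsilon$.*

### 4.2 The Exploitation Phase

We first consider payments. The following lemma adapts Proposition 1 of Deng and Zhang [2021].

**Lemma 3.** *In any equilibrium, every winning bid almost surely equals the winner's value. Hence each winner pays exactly the value she receives.*

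*Proof.* The weighted AM–GM inequality gives

$$v^{1+\varepsilon}-vb^\varepsilon\ \ge\ \varepsilon\,(vb^\varepsilon-b^{1+\varepsilon}),\tag{1}$$

with equality only if $b=v$. Take any feasible strategy. Let the buyer simulate it and make the same decisions about offers and tickets, but bid her value. The sequence of winners and the observations of the other buyers do not change. The new strategy is feasible, since it pays exactly the value received in step 4.

In a stage that she wins, her gain is the left side of (1). The right side, multiplied by the indicator of winning, has nonnegative expectation by her original ROI constraint. So the change never hurts her, and it strictly helps unless her winning bids were almost surely truthful. $\square$

Next we bound the value that a buyer can secure with her tickets. Let $\Phi_i(0)=0$, and for $y>0$ define

$$\Phi_i(y)=\int_0^y\Big(1-\frac uy\Big)v_i(u)\,du=\int_0^1V_i(sy)\,ds.$$

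The second expression shows that $\Phi_i$ is nondecreasing and $1$-Lipschitz.

**Lemma 4.** *Given her quota $y_i$, buyer $i$ has a strategy for step 4 that, against any strategies of the others, is feasible and yields expected value at least $N\Phi_i(y_i)-O(\varepsilon T)$.*

*Proof.* Let $I_\ell=((\ell-1)y_i/K,\ \ell y_i/K]$. When $u_{i,t}\in I_\ell$, she presents a ticket of class $\ell$ if she has one, and bids her value. This is always feasible.

Fix $\ell$. Call a stage *open* if no other buyer presents a ticket of class at most $\ell$. Every stage that is not open uses up a ticket of class at most $\ell$. Since $\sum_jy_j\le1$, at most $N\ell/K$ such tickets exist. So there are always at least $M=N-\lfloor N\ell/K\rfloor$ open stages.

Given the past, whether stage $t$ is open is independent of $u_{i,t}$. Her quantiles in the first $M$ open stages are therefore independent and uniform. The number $Z$ of them that lie in $I_\ell$ is binomial, with mean $My_i/K\ge w_{i,\ell}$ and variance at most $N/K$. She wins at least $\min\{w_{i,\ell},Z\}$ times with class $\ell$, and

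$$\mathbb E\min\{w_{i,\ell},Z\}\ \ge\ \frac{Ny_i}K\Big(1-\frac\ell K\Big)-1-\sqrt{N/K}.$$

Each of these wins is worth at least $v_i(\ell y_i/K)-\varepsilon$, because $v^{1+\varepsilon}\ge v-\varepsilon$ on $[0,1]$. Her expected value is thus at least

$$N\sum_{\ell=1}^K\frac{y_i}K\Big(1-\frac\ell K\Big)v_i\Big(\frac{\ell y_i}K\Big)-\varepsilon N-K-\sqrt{NK}.$$

The sum is a Riemann sum for $\Phi_i(y_i)$, with mesh at most $\varepsilon$ and a monotone integrand in $[0,1]$. So it is at least $\Phi_i(y_i)-\varepsilon$. Finally, $K+\sqrt{NK}=O(\varepsilon T)$ because $K^3=O(T)$. $\square$

### 4.3 Putting Everything Together

The next lemma compares the secured values, net of the cost of all tickets, with the benchmark.

**Lemma 5.** $\displaystyle\sum_i\Big(\Phi_i(y_i^*)-\frac{c\,y_i^*}2\Big)\ \ge\ \frac{\mathrm{OPT}}{2T}-\frac{n\varepsilon}2.$

*Proof.* Take $r^*$ from Lemma 2 and let $G_i(y)=V_i(y)-r^*y$. This function is concave, and it is nonnegative on $[0,y_i^*]$ because $y_i^*\le d_i(r^*)$. The region under its graph contains the triangle with base $[0,y_i^*]$ and apex at its maximum on this interval. So its average on the interval is at least half of that maximum.

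The point $s=\Pr[v_{i,1}\ge r^*+\varepsilon]$ satisfies $s\le d_i(r^*+\varepsilon)\le y_i^*$ and $G_i(s)\ge S_i(r^*)-\varepsilon$. Therefore

$$\Phi_i(y_i^*)-\frac{r^*y_i^*}2=\int_0^1G_i(zy_i^*)\,dz\ \ge\ \frac{S_i(r^*)-\varepsilon}2 .$$

Add $(r^*-c)y_i^*/2$ to both sides and sum over $i$. By Lemma 2(a), the left side of the lemma is at least

$$\frac12\Big(r^*-c+\sum_iS_i(r^*)\Big)-\frac{n\varepsilon}2.$$

The claim follows since $(\max_iv_{i,1}-c)^+\le r^*-c+\sum_i(v_{i,1}-r^*)^+$. $\square$

**Theorem 1.** *Let $\lambda=1$. For all $n$, $c$ and $\mathcal D_1,\dots,\mathcal D_n$, the mechanism in Figure 1 has an equilibrium, and in every equilibrium its profit is at least*

$$\tfrac12\,\mathrm{OPT}-O\big((nT)^{3/4}\log(nT)\big).$$

*Proof.* Existence is proved in the appendix. Fix an equilibrium, and let $U_i$ be buyer $i$'s expected value in step 4. Her value in step 2 is at most $T_1/n$. She could instead reveal her demand and then follow Lemma 4. By Lemmas 1 and 2(b), this gives her a quota of at least $y_i^*-2\varepsilon$, except with probability $2/(nT)$. The deviation is not profitable, so

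$$U_i+T_1/n\ \ge\ N\Phi_i(y_i^*)-O(\varepsilon T).$$

By Lemma 3, the expected payments in step 4 total $\sum_iU_i$. At most $N\sum_iy_i/2$ tickets are issued, so by Lemmas 1 and 2(b) the expected cost of step 4 is at most $cN\sum_iy_i^*/2+1$. Step 2 makes no loss, as all its prices are at least $c$. Hence the profit is at least

$$N\sum_i\Big(\Phi_i(y_i^*)-\frac{cy_i^*}2\Big)-T_1-O(n\varepsilon T)\ \ge\ \frac{\mathrm{OPT}}2-O(T_1+n\varepsilon T),$$

by Lemma 5 and $\mathrm{OPT}\le T$. The choice of $K$ gives the stated bound. $\square$

Neither deviation used in this proof requires any knowledge of the other buyers. The bound therefore also holds in expectation in every Bayes–Nash equilibrium, when the distributions are drawn from a common prior and each buyer learns only her own.

## 5 Every Level of Patience

For general $\lambda\in(0,1]$, define the discounted horizon and the *half-life* by

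$$\Gamma=\sum_{t=1}^T\lambda^{t-1},\qquad H=\min\Big\{h:\sum_{t\le h}\lambda^{t-1}\ge\frac\Gamma2\Big\}.$$

For a patient buyer, $H=\lceil T/2\rceil$. We drop the index $i$ when there is one buyer.

### 5.1 A Limit on All Mechanisms

**Theorem 2.** *Let $n=1$, $c=\frac12$ and $\eta\in(0,\frac14)$. There are two distributions, depending only on $\eta$ and each with $\mathrm{OPT}\ge\eta^2T$, with the following property. For every $T$, $\lambda$, mechanism and choice of optimal strategies, the profit on one of them is at most*

$$\Big(1-\frac{H-1}T+O(\eta)\Big)\mathrm{OPT}.$$

*Proof.* The first buyer's value is always $\mu=\frac12+\eta^2$, so her first-best profit is $\eta^2T$. The second buyer's value is $1$ with probability $\eta$, and otherwise $\beta=(\mu-\eta)/(1-\eta)<\frac12$. Her mean is also $\mu$, and her first-best profit is $\eta T/2$. Let

$$g=\mu-\beta=\eta(1-\beta)=(1+O(\eta))\,\eta/2.$$

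Let $z_t$ and $z_t'$ be the expected allocations of the two buyers in stage $t$. The first buyer's expected value is $\mu z_t$, and the second's is at most $\beta z_t'+g$. By the ROI constraints, their stage profits are at most

$$\eta^2z_t\qquad\text{and}\qquad(\beta-\tfrac12)z_t'+g\le g(1-z_t')+\eta^2 .$$

So the average of the two fractions of first-best is at most

$$\frac1{2T}\sum_t(z_t+1-z_t')+O(\eta).\tag{2}$$

The second buyer can ignore her values and imitate the first. Her allocation is then independent of her value, so the imitation is feasible and gives her $\mu z_t$ in stage $t$. Optimality implies

$$\sum_t\lambda^{t-1}(\beta z_t'+g)\ \ge\ \mu\sum_t\lambda^{t-1}z_t.$$

Since $\beta\le\mu$ and $g\le2\eta\mu$, we get $\sum_t\lambda^{t-1}(z_t-z_t')\le2\eta\Gamma$. The numbers $\theta_t=(z_t+1-z_t')/(2+4\eta)$ thus lie in $[0,1]$ and satisfy

$$\sum_t\lambda^{t-1}\theta_t\ \le\ \frac\Gamma2\ <\ \sum_{t\ge H}\lambda^{t-1}.$$

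The last sum consists of the $T-H+1$ smallest weights, so $\sum_t\theta_t\le T-H+1$. Substituting into (2) proves the theorem. $\square$

### 5.2 A Matching Mechanism for One Buyer

To match this bound, we let the buyer pay for late items by giving up early ones. Let $y_0=d(c)$. Until the half-life, she is entitled to buy at rate $y_0$. This is worth $V(y_0)$ per stage to her and causes the seller no loss. She may choose a rate $q$ for the stages after the half-life, and her early allocation is then scaled down to be worth $V(y_0)-cq$.

The two periods have almost equal discounted weight, so she maximizes $V(y_0)+V(q)-cq$. Up to a constant, this is the seller's profit in a late stage. She therefore chooses the first-best rate herself. Figure 2 implements the idea.

---

1. Run steps 1 and 2 of Figure 1 with $n=1$ and $K=\lceil\Gamma^{1/4}\rceil$. Let $y=\max_{r\in R}e(r)$ and $W=\max_{r\in R}r\,e(r)$.

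2. The buyer chooses a multiple $q$ of $\varepsilon$ in $[0,y]$. Let $a=1-cq/W$, or $a=1$ if $W=0$. Since $W\ge cy$, we have $a\in[0,1]$.

3. Divide stages $T_1+1,\dots,H$ into *early* blocks and stages $H+1,\dots,T$ into *late* blocks, all of length $B=K^2$. Sell nothing in leftover stages.

4. Give the buyer $\lfloor By\rfloor$ tickets in each early block and $\lfloor Bq\rfloor$ in each late block. Tickets expire with their block. In each stage she may spend one with a bid $b\in[0,1]$, receiving $sb^\varepsilon$ and paying $sb^{1+\varepsilon}$. Here $s=a$ in early blocks and $s=1$ in late blocks.

**Figure 2:** A mechanism for one buyer with an arbitrary discount factor.

---

**Theorem 3.** *For one buyer and every $\lambda\in(0,1]$, there is a prior-independent mechanism in which an optimal strategy exists and every optimal strategy yields profit at least*

$$\Big(1-\frac HT\Big)\mathrm{OPT}-O\big(T\,\Gamma^{-1/4}\log T\big).$$

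The error is $o(T)$ whenever $\Gamma\ge\log^5T$. For smaller $\Gamma$, we have $1/(1-\lambda)=O(\Gamma)$, and the next result gives sublinear regret.

### 5.3 Many Impatient Buyers

When $\lambda<1$, the seller can elicit each surplus curve $S_i$ with an immediate reward, wait, and then charge the surplus as a fee. The fee is evaluated at the price that the other buyers' actual bids impose. Truthful bidding is then feasible whatever the others do, and bidding far from the truth is infeasible.

Unlike the previous mechanisms, the one in Figure 3 asks for a function and commits buyers to fees. A buyer can avoid all payments by reporting the zero function, declining the offer in step 2, and bidding zero.

---

1. Let $\xi=(nT)^{-6}$, $\gamma=1/T$ and $L=\lceil\ln(2nT/\xi)/(1-\lambda)\rceil$. Before stage 1, buyer $i$ reports a $1$-Lipschitz function $f_i:[0,1]\to[0,1]$. Let $F_i=\int_0^1f_i$. In stage 1 she receives $(1+F_i)/(2n)$ for free. Nothing is sold in stages $2,\dots,L$.

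2. Before stage $L+1$, announce a uniformly random $r\in[0,1]$. In that stage, buyer $i$ pays a fee $f_i(r)/n$ and may buy a fraction $1/n$ at unit price $r$.

3. In each later stage, solicit bids $b_i\in[0,1]$, and let $r_i$ be the maximum of $c$ and the bids other than $b_i$. Sell a fraction $1-\gamma$ to a highest bidder $i$ at unit price $r_i$, provided $b_i\ge c$. In addition, every buyer $i$ receives $\gamma b_i/n$ and pays
$$(1-\gamma)f_i(r_i)+\frac\gamma n\Big(F_i+\frac{b_i^2}2\Big).$$

**Figure 3:** A mechanism for many impatient buyers.

---

Call a feasible profile a *$\xi$-equilibrium* if no feasible deviation multiplies a buyer's objective by more than $1+\xi$. Every equilibrium is a $\xi$-equilibrium.

**Theorem 4.** *Let $\lambda<1$. For all $n$, $c$ and $\mathcal D_1,\dots,\mathcal D_n$, the mechanism in Figure 3 has a $\xi$-equilibrium, and in every $\xi$-equilibrium its profit is at least*

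$$\mathrm{OPT}-O\Big(\frac{\log(nT)}{1-\lambda}\Big).$$

Here we assume $L+1<T$; otherwise selling nothing meets the bound.

## 6 Conclusion

A seller with no prior can guarantee exactly half of the first-best profit from patient value maximizers, whatever their number. For one buyer, the fraction she must give up is the buyer's half-life divided by the horizon. We have not determined whether $1-H/T$ remains achievable for many buyers at intermediate levels of patience. Our positive results also rely on independent values and per-stage ROI constraints. It would be interesting to find the optimal fraction for correlated values, or for many buyers with one ROI constraint over the whole campaign.

## A Omitted Proofs

*Proof of Lemma 1.* Suppose that, given her history, buyer $j$ accepts price $r$ with probability $z$. Her expected value is at most $V_j(z)/n$ and her expected payment is $rz/n$. Feasibility gives $z\le d_j(r)$. By the Azuma–Hoeffding inequality,

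$$\Pr[\hat d_j(r)>d_j(r)+\varepsilon]\le e^{-2m\varepsilon^2}\le(nT)^{-2}.$$

There are at most $nT$ pairs $(j,r)$, so a union bound gives the first claim. Nothing is disclosed during exploration, so a switch by buyer $i$ does not change the others' behavior there. After the switch, her acceptances are independent with mean $d_i(r)$. Hence $\Pr[\hat d_i(r)<d_i(r)-\varepsilon]\le(nT)^{-2}$, and a second union bound finishes the proof. $\square$

*Proof of Lemma 2.* Until the total quota reaches $1$, each buyer holds the largest of her demands scanned so far. Once it reaches $1$, nothing changes.

(a) If the total never reaches $1$ on input $d$, then $y_i^*=d_i(c)$ and we take $r^*=c$. Otherwise let $r^*$ be the price at which it does. Before that price is scanned, buyer $i$ holds $d_i(r^*+\varepsilon)$; this is zero if $r^*$ is the largest price in $R$. Afterwards she holds at most $d_i(r^*)$, and $\sum_iy_i^*=1$.

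(b) The final total is $\min\{1,\sum_j\max_re_j(r)\}$, which is monotone in $e$. For the second claim, assume $y_i^*>0$ and consider the last update that raises buyer $i$'s quota on input $d$. Let $r$ be its price and $Y$ the total quota of the others at that moment, so that $y_i^*=\min\{d_i(r),1-Y\}$. The total was below $1$ before this update, so every other buyer held her largest scanned demand. On input $e\le d$, the others therefore hold at most $Y$ at the same update. Thus $y_i\ge\min\{e_i(r),1-Y\}\ge y_i^*-2\varepsilon$. $\square$

*Proof of existence in Theorem 1.* First restrict all buyers to truthful bids in step 4. A buyer's remaining actions (accepting, refusing, choosing a class or abstaining) and her signals (her quota and whether she won) then range over finite sets.

Let $h$ be a sequence of her past actions and signals, and let $\alpha$ be a next action. Consider the event that her strategy plays the actions in $(h,\alpha)$ when given the signals in $h$. Let $\sigma_{h,\alpha}(u)$ be its probability conditional on her current quantile being $u$. Put

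$$\rho_{h,\alpha}=\int_0^1\sigma_{h,\alpha}(u)\,du,\qquad\nu_{h,\alpha}=\int_0^1\sigma_{h,\alpha}(u)\,\tilde v(u)\,du,$$

where $\tilde v=v_i$ in step 2 and $\tilde v=v_i^{1+\varepsilon}$ in step 4.

The current quantile is independent of the past. So the possible $\sigma$ are exactly the nonnegative families in which $\sum_\alpha\sigma_{h,\alpha}(u)$ is constant in $u$ and equals the $\rho$-value of the last action in $h$, or $1$ if $h$ is empty. These form a convex, weak-$*$ compact set. Hence the vectors $(\rho,\nu)$ form a compact convex subset of a Euclidean space.

Feasibility implies $\nu_{h,\mathrm{accept}}\ge r\rho_{h,\mathrm{accept}}$ at every offer of price $r$. Conversely, a vector satisfying these linear inequalities comes from a feasible strategy that depends only on $h$ and $u$. The inequalities do not involve other buyers, and payoffs are multilinear in the buyers' vectors. Kakutani's fixed-point theorem gives an equilibrium of the restricted game. By the proof of Lemma 3, any feasible deviation is weakly improved by truthful bids, so this is also an equilibrium of the full game. $\square$

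*Proof of Theorem 3.* Let $\delta=\Gamma^{-1/4}\log T$. If $\delta$ exceeds a small absolute constant, selling nothing suffices. Otherwise use Figure 2, noting that $T_1+B=O(\delta\Gamma)<\Gamma/2\le H$. An optimal strategy exists by the compactness argument above.

**Play within a block.** Consider a block with rate $z\in\{y,q\}$ and scale $s$, conditional on the past. Play in it affects no other block, so an optimal strategy maximizes its discounted value.

If she spends a ticket in stage $t$ with probability $z_t$, her undiscounted value is at most $s\sum_tV(z_t)\le sBV(z)$, by concavity. On the other hand, she can bid truthfully whenever $u_t\le z$ and a ticket remains. The expected number of such stages in which no ticket remains is at most $1+\sqrt B\le2\varepsilon B$. This strategy therefore yields at least $sB(V(z)-3\varepsilon)$.

The ratio of any two discount weights in a block is at least $\lambda^B\ge1-B/\Gamma=1-O(\varepsilon)$. So optimal play yields undiscounted value $B(sV(z)-O(\varepsilon))$. By the proof of Lemma 3, she pays all of it. The cost is at most $csBz$, so the profit per stage is at least

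$$s\,(V(z)-cz)-O(\varepsilon).\tag{3}$$

The early blocks and the late blocks each have total discounted weight $\Gamma/2\pm O(\delta\Gamma)$. Thus, when all blocks are played optimally, her objective is

$$\frac\Gamma2\Big(\mathbb E[aV(y)+V(q)]\pm O(\delta)\Big).\tag{4}$$

**The choice of $q$.** By Lemma 1, $e\le d$ except with probability $O(1/T)$, which we absorb into $O(\delta)$. On this event $y\le y_0$. Also $W\le V(y)$, because $r\,e(r)\le V(e(r))$ for each $r$. Hence

$$W-cq\ \le\ aV(y)\ \le\ V(y_0)-cq.\tag{5}$$

Suppose she reveals her demand, so that also $e\ge d-2\varepsilon$ except with probability $O(1/T)$. We claim that $W\ge V(y_0)-3\varepsilon$. This is clear if $y_0=0$. Otherwise let $r$ be the largest price in $R$ not exceeding $V(y_0)/y_0$. Then $d(r)\ge y_0$, so $W\ge r(y_0-2\varepsilon)\ge V(y_0)-3\varepsilon$.

Moreover, $y\ge y_0-2\varepsilon\ge\Pr[v\ge c]-2\varepsilon$. She can therefore choose $q$ within $3\varepsilon$ of $\Pr[v\ge c]$, which gives $V(q)-cq\ge S(c)-3\varepsilon$. By the left inequality in (5), she achieves $aV(y)+V(q)\ge V(y_0)+S(c)-6\varepsilon$.

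An optimal strategy does at least as well. By (4) and the right inequality in (5), it satisfies

$$\mathbb E[V(q)-cq]\ge S(c)-O(\delta).$$

**Profit.** By (3), the late blocks earn at least $(T-H)S(c)-O(\delta T)$. Since $y\le y_0$ implies $V(y)\ge cy$, the early blocks lose at most $O(\delta T)$. Exploration makes no loss, and $\mathrm{OPT}=T\,S(c)$. $\square$

*Proof of Theorem 4.* Let $\mu_i=\mathbb E[v_{i,1}]$ and $F_i^*=\int_0^1S_i=\mathbb E[v_{i,1}^2]/2$. The *truthful* strategy reports $S_i$, buys in step 2 when her value is at least $r$, and bids her value in step 3. Her current value is independent of $r_i$ and of the past. So from stage $L+1$ on, this strategy meets every ROI constraint with equality, whatever the others do.

**Reports.** For any feasible strategy, the constraint in stage $L+1$ gives $f_i(r)\le S_i(r)$ almost surely. By continuity, $f_i\le S_i$ everywhere, almost surely. Stages after the first contribute at most $\mu_iT\lambda^L\le\xi\mu_i/(2n)$ to her objective. Her objective therefore lies between

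$$\frac{\mu_i}{2n}(1+\mathbb E F_i)\quad\text{and}\quad\frac{\mu_i}{2n}(1+\mathbb E F_i+\xi).$$

As $F_i\le F_i^*$, the truthful profile is a $\xi$-equilibrium.

In any $\xi$-equilibrium, comparison with the truthful strategy gives $1+F_i^*\le(1+\xi)(1+\mathbb EF_i+\xi)$, so $\mathbb E[F_i^*-F_i]\le4\xi$. If $\mu_i=0$, this conclusion holds because $f_i=S_i=0$. Let $\Delta_i=\max_r(S_i(r)-f_i(r))$. The function $S_i-f_i$ is nonnegative and $2$-Lipschitz, so $F_i^*-F_i\ge\Delta_i^2/4$. Hence $\mathbb E\Delta_i\le4\sqrt\xi$.

**Bids.** Fix a stage of step 3, and write $v_i$ and $b_i$ for the values and bids in it. Before fees, buyer $i$'s value minus payment from the fraction $1-\gamma$ is at most $(1-\gamma)(v_i-r_i)^+$. Also, $v_ib_i-b_i^2/2=v_i^2/2-(v_i-b_i)^2/2$. Together with feasibility, this gives

$$0\ \le\ \mathbb E[x_iv_i-p_i]\ \le\ \mathbb E\Delta_i-\frac\gamma{2n}\,\mathbb E[(v_i-b_i)^2].$$

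So her expected payment is within $4\sqrt\xi$ of her expected value. Moreover, $\mathbb E[(v_i-b_i)^2]\le8/(nT)^2$, which gives $\sum_i\mathbb E|v_i-b_i|\le3/T$.

**Profit.** Per unit, the value minus cost of the main fraction is at least $(\max_iv_i-c)^+-2\sum_i|v_i-b_i|$. The other fractions total at most $\gamma$. Each stage of step 3 thus falls short of the first-best by $O(1/T)$. The first $L+1$ stages fall short by at most $2$ each. The total regret is $O(L)=O(\log(nT)/(1-\lambda))$. $\square$
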